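# The Size of a Neural Normalizer: A Spectral Law for the Partition Function of CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuCLIP and AmorLIP replace the per-sample normalizers of the global contrastive loss by an auxiliary network. We study how large this network must be. The answer is governed by the effective dimension $\mathcal N(\epsilon)$ of the softmax kernel under the uniform distribution on the sphere. In the worst case, every architecture that predicts the normalizers to relative accuracy $\epsilon$ needs $\Omega(\mathcal N(\epsilon))$ bits. For aligned embeddings, $\Theta(\mathcal N(\epsilon))$ weighted prototypes from the data are necessary and sufficient, in every dimension and at every temperature. For arbitrary encoders, the same law holds up to an absolute constant when the inverse temperature is below the dimension and $\epsilon$ is not exponentially small. Elsewhere it holds up to polynomial factors, except in finitely many windows of $\epsilon$ where we bound the remaining gap. The proof rests on two ideas: (i) **comparing** every diagonal scaling of a softmax matrix with a Gaussian operator, through a family of Schatten inequalities; and (ii) **pruning** prototypes along directions that these inequalities show to be harmless.

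## 1 Introduction

The loss of CLIP (Radford et al., 2021) compares an image embedding $x$ with all $n$ text embeddings through the normalizer
$$Z(x)=\frac1n\sum_{j=1}^n e^{\beta\langle x,z_j\rangle},$$
where $\beta=1/\tau$ is the inverse temperature and the embeddings are unit vectors in $\mathbb R^d$. Two approaches estimate it without large batches. **The first approach** stores one running estimate per sample (Yuan et al., 2022; Wei et al., 2024), and its guarantees deteriorate with $n$. **The second approach** trains a network to predict $Z$ (Sun et al., 2025; Wei et al., 2026a). In NeuCLIP, Wei et al. (2026a) use a log-sum-exp over $m$ prototypes and train it with the encoders under one objective.

That objective is the contrastive loss plus a nonnegative gap. The variational argument behind NeuCLIP removes the gap when all measurable predictors are allowed, while its convergence theorem concerns the objective restricted to a finite network. Connecting the two requires knowing how large a network makes the gap small.

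The difficulty is that the error must be relative. The two encoders can produce unrelated point clouds, and the normalizers of two images can differ by a factor $e^{2\beta}$. Existing nearly tight bounds for related problems require the dimension to be much larger than $\beta$.

We make three **contributions**:

- We prove that the singular values of every matrix $a_ie^{\beta\langle x_i,z_j\rangle}b_j$ with positive $a_i,b_j$ satisfy $\sum_j(\sigma_j/\sigma_1)^{1/k}\le\Gamma_k$ for all integers $k\ge1$. The constant depends only on $k,d,\beta$, and uniform embeddings attain it up to a polynomial factor (Theorem 1).
- We give deterministic constructions with $O(\min_k\Gamma_k\epsilon^{-1/k})$ prototypes for arbitrary encoders and $O(\mathcal N(\epsilon))$ prototypes for aligned ones. Neither bound depends on $n$ (Theorems 2 and 3).
- We prove a lower bound $\Omega(\mathcal N(\epsilon))$ for every architecture (Theorem 4). We also show that prototype weights are essential: with the equal weights of NeuCLIP, $n^{1-o(1)}$ prototypes can be necessary even on a circle (Proposition 1).

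## 2 Related Works

**Estimating contrastive normalizers.** SogCLR, FastCLIP and SCENT (Yuan et al., 2022; Wei et al., 2024, 2026b) maintain $n$ auxiliary variables. AmorLIP and NeuCLIP replace them by a network whose size is tuned experimentally. Our results concern that size.

**Coresets for softmax sums.** Discrepancy methods give kernel density coresets with additive error (Phillips & Tai, 2020; Karnin & Liberty, 2019). For attention, Liberty et al. (2026) obtain size $O(\sqrt d\,e^{\beta+o(\beta)}/\epsilon)$, which Cohen (2026) sharpens and makes constructive. The nearly matching lower bound uses value vectors and a key dimension of order at least $\beta^3$. These coresets are unweighted and valid for all queries at once, which is a stronger guarantee than ours.

The closest work is Chen et al. (2026), who estimate $Z(x)$ to relative error in a stream. They obtain nearly tight space bounds in two regimes, both with $d\gg\beta$. One is $e^{(1+o(1))\beta}/\epsilon$ for $\beta$ of order $\log n$. The other is $(1/\epsilon)^{1-1/a+o(1)}$ for $d=\log^a n$ and small $\beta$. We do not address streaming, but we treat all $d$ and $\beta$. Already at $k=1$, our constant improves on $e^\beta$ exponentially when $\beta\gtrsim d$. Theorem 3 adapts their split of the kernel into low degrees and a tail. Theorem 4 follows them and Liberty et al. in hiding bits at separate keys.

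**Techniques.** Effective dimension is known to control kernel quadrature for a fixed measure (Bach, 2017); see Hayakawa et al. (2022) for positive weights. Our proof of Theorem 1 combines three known tools:

- positive random features (Choromanski et al., 2021);
- geometric means of positive kernels (Karlin & Ost, 1985; Audenaert, 2010);
- interpolation along a Schrödinger bridge (Léonard, 2014).

The pruning step is related to Hassibi & Stork (1992) and to discrepancy walks (Levy et al., 2017; Bansal et al., 2019). It also uses total sensitivity (Langberg & Schulman, 2010).

## 3 Preliminary

**Notations.** Throughout, $d\ge2$ and $\beta>0$, and $O,\Omega,\Theta$ hide absolute constants. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_1$ for their sum, and $D_w$ for the diagonal matrix with entries $w_i$. A dataset consists of pairs $(x_i,z_i)$ of unit vectors, and the $x_i$ are its anchors. It is *aligned* if $x_i=z_i$ for all $i$.

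**Global Contrastive Loss.** The image-side loss is
$$L=\frac1n\sum_i\big(\log Z(x_i)-\beta\langle x_i,z_i\rangle\big),$$
and the text side is symmetric. Up to an additive constant and a factor $\tau$, this is the loss of Wei et al. (2026a) with their offset set to $1/(n-1)$. Given a predictor $\hat Z>0$, their unified objective replaces $\log Z$ by $Z/\hat Z+\log\hat Z-1$. With $R_i=\hat Z(x_i)/Z(x_i)$, it equals $L+\mathrm{Gap}$, where
$$\mathrm{Gap}=\frac1n\sum_i\Big(\frac1{R_i}+\log R_i-1\Big).$$
We also use the mean relative error $\mathrm{Err}=\frac1n\sum_i|R_i-1|$. Relative errors of order $\epsilon$ produce a gap of order $\epsilon^2$.

**Prototype Networks.** A network with $m$ prototypes is
$$\hat Z(x)=\sum_{l=1}^m p_l\,e^{\beta\langle x,W_l\rangle},\qquad p_l>0,\quad |W_l|=1.$$
The pooling layer of NeuCLIP fixes $p_l=1/m$. Allowing general weights adds one bias per prototype.

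**The Spectrum of the Sphere.** Let $y$ be uniform on the sphere. The Funk–Hecke formula (Atkinson & Han, 2012) gives
$$K(x,z):=\frac{e^{\beta\langle x,z\rangle}}{\mathbb E\,e^{\beta\langle x,y\rangle}}=\sum_{\ell\ge0}\lambda_\ell Y_\ell(x,z),\qquad \lambda_\ell=\frac{I_{d/2-1+\ell}(\beta)}{I_{d/2-1}(\beta)}.$$
Here $I$ is the modified Bessel function, and $Y_\ell$ is the projection kernel onto the spherical harmonics of degree $\ell$. Its rank is $h_\ell=Y_\ell(x,x)$, and $1=\lambda_0>\lambda_1>\cdots>0$. Define
$$\kappa=K(x,x)=\sum_\ell h_\ell\lambda_\ell,\qquad \mathcal N(\epsilon)=\sum_\ell h_\ell\min\Big\{1,\frac{\lambda_\ell}{\epsilon}\Big\}.$$
The function $\epsilon\mathcal N(\epsilon)$ is nondecreasing, and $\kappa\le\mathcal N(\epsilon)\le\kappa/\epsilon$ for $\epsilon\le1$. Aligned and uniform embeddings, in the sense of Wang & Isola (2020), have loss $-\log\kappa$.

For $D>0$, let $t_D\in(0,1)$ solve
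$$\frac{t_D}{1-t_D^2}=\frac\beta D.$$
It decreases with $D$. In this notation, the Bessel ratio bounds of Amos (1974) read
$$t_{d+2\ell}\le\lambda_{\ell+1}/\lambda_\ell\le t_{d+2\ell-1}.\tag{1}$$

## 4 The Size of a Neural Normalizer

We first bound the spectrum of an arbitrary softmax matrix, then convert the bound into a small network, and finally prove the lower bound. All proofs are in Appendix A.

### 4.1 The spectrum of a softmax matrix

For real $\ell\ge0$, define continuous counterparts of $h_\ell$ and $\lambda_\ell$ by
$$H(\ell)=\frac{(d+\ell)^{d+\ell}}{d^d\,\ell^\ell},\qquad \Lambda(\ell)=\exp\int_0^\ell\log t_{d+2v}\,dv,$$
and set
$$\Gamma_k=\max_{\ell\ge0}H(\ell)\Lambda(\ell)^{1/k}.$$
Then $1\le\Gamma_1\le\Gamma_2\le\cdots$. The logarithm of the maximand is strictly concave, and its maximizer $\ell_k$ is determined by
$$t_{d+2\ell_k}=\Big(\frac{\ell_k}{d+\ell_k}\Big)^k.\tag{2}$$
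The numbers $\epsilon_k=\Lambda(\ell_k)$ decrease to zero.

**Theorem 1.** *Let $x_i,z_j$ be finitely many points in the unit ball of $\mathbb R^d$, and let $M_{ij}=a_ie^{\beta\langle x_i,z_j\rangle}b_j$ with $a_i,b_j>0$. For every integer $k\ge1$,*
$$\sum_j\sigma_j(M)^{1/k}\le\Gamma_k\,\sigma_1(M)^{1/k}.$$
*Moreover, $\Gamma_1=\min_{0\le t<1}e^{\beta(1-t)}(1-t^2)^{-d/2}$.*

For $\beta\le d$ we have $\log\Gamma_1=\beta-\beta^2/(2d)+O(\beta^4/d^3)$. For all $\beta$ we have $\Gamma_1\le(e(1+\beta/d))^{d/2}$.

The theorem is nearly sharp for every $k$. Inequality (6) in the appendix gives
$$\sum_\ell h_\ell\lambda_\ell^{1/k}\ \ge\ \epsilon_k^{1/k}\mathcal N(\epsilon_k)\ \ge\ \frac{\Gamma_k}{(d+\ell_k+2)^2},$$
and the left side is the corresponding sum for the uniform sphere.

### 4.2 From the spectrum to prototypes

Algorithm 1 starts from the exact normalizer and removes at least one prototype per step. It accepts any positive probability weights $\mu_i$ on the anchors; for training, $\mu_i=1/n$.

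> **Algorithm 1: Prototype pruning**
>
> Use all $z_j$ as prototypes, with $p_j=1/n$. While the number $s$ of nonzero weights exceeds $m$:
>
> 1. On the remaining prototypes, form $A_{ij}=p_je^{\beta\langle x_i,z_j\rangle}/\hat Z(x_i)$. Let $w$ be the probability vector with $w_i\propto\mu_i/R_i$. Put $\pi=A^\top w$ and $M=D_w^{1/2}AD_\pi^{-1/2}$.
> 2. Let $V$ consist of the $v\in\mathbb R^s$ such that
>    - (a) $v_j=0$ whenever $\pi_j>8/s$ or $\max_iA_{ij}>1/8$;
>    - (b) $\sum_i\mu_i(R_i-1/R_i)(Av)_i=0$;
>    - (c) $D_\pi^{1/2}v$ is orthogonal to the top $\lfloor s/8\rfloor$ right singular vectors of $M$.
> 3. Use Lemma 4 to find $v\in V$ with $\min_jv_j=-1$ and $|v|^2\le2$. Replace each $p_j$ by $p_j(1+v_j)$.

The rows and columns are reweighted at every step. This is why Theorem 1 must hold for all scalings.

**Theorem 2.** *Let $0<\epsilon\le1$ and $m\ge64\min_k\Gamma_k\epsilon^{-1/k}$. For any text embeddings and any finite set of anchors in the unit ball, Algorithm 1 returns at most $m$ prototypes with*
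$$\sum_i\mu_i\Big(R_i+\frac1{R_i}-2\Big)\le\epsilon^2.$$
*In particular, uniform $\mu$ gives $\mathrm{Gap}\le\epsilon^2$.*

Since $(\log R)^2\le R+1/R-2$, the theorem also bounds the mean squared error of the log-normalizers, which is the quantity measured by Wei et al. (2026a).

For aligned data, a simpler pruning rule reaches the effective dimension at every accuracy.

**Theorem 3.** *For $0<\epsilon\le1$, every aligned dataset has a network with at most $\lceil64\mathcal N(\epsilon)\rceil$ prototypes from the data and $\mathrm{Err}\le\epsilon$.*

### 4.3 A lower bound for every architecture

Here a predictor is an arbitrary positive function of a pair $(x_i,z_i)$. It *succeeds* on a dataset if $\mathrm{Err}\le\epsilon$ or $\mathrm{Gap}\le\epsilon^2$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For $0<\epsilon\le c$ and every integer $100\le N\le c\,\mathcal N(\epsilon)$, there are $2^N$ aligned datasets, each with at most $2N$ pairs, such that:*

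*(a) No predictor succeeds on more than $2^{N/2}$ of them. An architecture that can succeed on all of them therefore needs at least $N/2$ bits of parameters.*

*(b) On at least one of them, no network with at most $N/100$ prototypes from the data succeeds.*

Repeating all pairs gives arbitrarily large datasets with the same properties.

Let $m^*(\epsilon)$ be the least number of prototypes from the data that achieves $\mathrm{Gap}\le\epsilon^2$ on every dataset. Let $m^*_{\rm al}(\epsilon)$ be the least number that achieves $\mathrm{Err}\le\epsilon$ on every aligned dataset.

**Corollary 1.** *Let $0<\epsilon\le c$ and $\Delta=(d+2\beta+\log(1/\epsilon)+2)^2$.*

*(a) For all $d$ and $\beta$, $m^*_{\rm al}(\epsilon)=\Theta(\mathcal N(\epsilon))$.*

*(b) If $\beta\le d-1$ and $\epsilon\ge e^{-\beta/5}$, then $m^*(\epsilon)=\Theta(\mathcal N(\epsilon))=\Theta(\kappa/\epsilon)$.*

*(c) For all $d$ and $\beta$, $\Omega(\mathcal N(\epsilon))\le m^*(\epsilon)\le O(E\,\Delta\,\mathcal N(\epsilon))$, where*
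$$E=\begin{cases}1&\text{if }\epsilon\ge\epsilon_1\text{ or }\epsilon=\epsilon_k\text{ for some }k,\\[2pt] \min\{e^{d/k^2},(\Delta\mathcal N(\epsilon))^{1/k}\}&\text{if }\epsilon_{k+1}<\epsilon<\epsilon_k.\end{cases}$$

The factor $E$ is at most $e$ except in the windows with $k<\sqrt d$.

## 5 Consequences for CLIP Training

**From the Unified Objective to the True Loss.** Fix $\tau$. Let $F(\mathbf w)$ be $\tau$ times the sum of the two losses, as a function of the encoder parameters. Let $f(\mathbf w,\mathbf W)$ be the unified objective with two weighted prototype networks $\mathbf W$.

**Corollary 2.** *Suppose every embedding is differentiable and $L_0$-Lipschitz in $\mathbf w$, and let $m,\epsilon$ be as in Theorem 2. For every $\mathbf w$, some $\mathbf W$ makes both gaps at most $\epsilon^2$. Every such $\mathbf W$ satisfies*
$$0\le f(\mathbf w,\mathbf W)-F(\mathbf w)\le2\tau\epsilon^2,\qquad |\nabla_{\mathbf w}f(\mathbf w,\mathbf W)-\nabla F(\mathbf w)|\le18L_0\epsilon.$$

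So at this network size, stationarity of the unified objective at an optimal $\mathbf W$ implies approximate stationarity of the contrastive loss, for every $n$.

**The Weights Cannot Be Dropped.**

**Proposition 1.** *Let $d=2$, $\beta=\log n$ and $0<\eta<1$. For all sufficiently large $n$, there is a dataset on which two weighted prototypes are exact, while every network with $m\le n^{1-\eta}$ freely placed prototypes and weights $1/m$ has $\mathrm{Gap}=\Omega(\eta^2\log n)$.*

**When a Small Network Is Possible.** For $d=512$ and $\tau=0.01$, we have $\kappa\approx e^{90}$. Theorem 4 then requires $\Omega(n)$ bits at any realistic dataset size. The empirical success of small networks must therefore rely on structure in the embeddings, or on training tolerating a coarse normalizer.

Theorem 2 covers one kind of structure. Translating either modality changes the kernel matrix only by a diagonal scaling. If the two modalities lie in balls of radii $r_1$ and $r_2$, we may thus replace $\beta$ by $\beta r_1r_2$ in $\Gamma_k$, however far apart the balls are.

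## 6 Conclusion

We have shown that the spectrum of the uniform sphere controls the size of a neural normalizer. The law is exact up to constants for aligned embeddings, and for arbitrary encoders in the range of Corollary 1(b).

Three questions remain open. Extending Theorem 1 to real $k\ge1$ would remove the factor $E$, but our proof needs an integer. Our constructions use all embeddings, so they do not show that stochastic updates find an equally good network. Finally, the lower bound concerns fixed encoders, and joint training may favor encoders whose normalizers are easy to predict.

## A Technical Details

### A.1 Proof of the spectral inequality

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$, and also its density. For $0<t<1$ and $B>0$, define
$$P_t(x,z)=(1-t^2)^{-d/2}\exp\Big(\frac{t}{1-t^2}\Big[\langle x,z\rangle-\frac t2(|x|^2+|z|^2)\Big]\Big),\qquad Q_B(x,z)=e^{-B|x-z|^2/2}.$$
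The Mehler kernels $P_t$ satisfy $\int P_s(x,y)P_t(y,z)\,d\gamma(y)=P_{st}(x,z)$. For a measure $g$, put $P_tg(x)=\int P_t(x,z)\,dg(z)$. For a kernel $T$, let $T[\alpha,\omega]$ be its integral operator from $L^2(\omega)$ to $L^2(\alpha)$.

**Lemma 1.** *Let $f,g$ be nonzero positive measures with $P_tf$ and $P_tg$ finite everywhere. Put $\alpha=f/P_tg$ and $\omega=g/P_tf$. If $B\ge t/(1-t^2)$, then $\|Q_B[\alpha,\omega]\|_1\le1$.*

Equality holds for $f=g=\gamma$.

*Proof.* Let $b=t/(1-t^2)$. The ratio $Q_B/Q_b$ is an average of the kernels $e^{i\langle\xi,x\rangle}e^{-i\langle\xi,z\rangle}$. Multiplying by one of these preserves the trace norm, so it suffices to treat $B=b$.

For $y\sim\gamma$, let $\phi_x(y)=\exp(\sqrt b\langle x,y\rangle-b|x|^2)$. Then $Q_b(x,z)=\mathbb E\,\phi_x(y)\phi_z(y)$, which writes the operator as an average of rank-one operators. Hence
$$\|Q_b[\alpha,\omega]\|_1\le\mathbb E\Big(\int\phi_x(y)^2\,d\alpha(x)\int\phi_z(y)^2\,d\omega(z)\Big)^{1/2}.$$
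Write $2y=u+u'$ with independent $u\sim N(0,2(1+t)I)$ and $u'\sim N(0,2(1-t)I)$. Cauchy–Schwarz in $u'$ gives
$$\|Q_b[\alpha,\omega]\|_1\le\mathbb E\sqrt{U(u)V(u)},\tag{3}$$
where
$$U(u)=\int e^{\sqrt b\langle x,u\rangle-b(1+t)|x|^2}\,d\alpha(x)$$
and $V$ is defined in the same way from $\omega$.

Now let $\chi_x(y)=\exp(\sqrt b\langle x,y\rangle-b(1+t)|x|^2/2)$ and $\nu=(1-t^2)^{d/2}$. Then
$$\int\chi_x\chi_z\,d\gamma=\nu P_t(x,z),\qquad U(y+y')=\int\chi_x(y)\chi_x(y')\,d\alpha(x).$$
Put $\tilde f=\int\chi_x\,df(x)$ and $\tilde g=\int\chi_z\,dg(z)$. These functions are positive, and the first identity shows that they are finite almost everywhere. By the definitions of $\alpha$ and $\omega$,
$$\int U(y+y')\tilde g(y')\,d\gamma(y')=\nu\tilde f(y),\qquad \int V(y+y')\tilde f(y')\,d\gamma(y')=\nu\tilde g(y).$$
Let $S(y,y')=\sqrt{UV}(y+y')$ and $q=(\tilde f\tilde g)^{1/2}$. Cauchy–Schwarz gives $\int S(y,y')q(y')\,d\gamma(y')\le\nu q(y)$. Since $S$ is symmetric and nonnegative, the Schur test yields
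$$\iint S(y,y')\zeta(y)\zeta(y')\,d\gamma(y)\,d\gamma(y')\le\nu\int\zeta^2\,d\gamma\qquad\text{for all }\zeta\ge0.$$
Take $\zeta$ to be the density of $N(0,(1+t)I)$ with respect to $\gamma$. The left side becomes the right side of (3), and $\int\zeta^2\,d\gamma=1/\nu$. ∎

Let $Q_B^{(k)}$ be the $k$-fold composition of $Q_B$ with respect to $\gamma$.

**Lemma 2.** *Let $f,g$ be nonzero, positive and finitely supported, and define $\alpha,\omega$ as in Lemma 1. If $s=t^{1/k}$ and $B\ge s/(1-s^2)$, then $\sum_j\sigma_j(Q_B^{(k)}[\alpha,\omega])^{1/k}\le1$.*

*Proof.* Put $f_0=f$ and $g_k=g$. For $0<l<k$, put $f_l=(P_{s^l}f)\gamma$ and $g_l=(P_{s^{k-l}}g)\gamma$. For $1\le l\le k$, define
$$\alpha_l=\frac{f_{l-1}}{P_sg_l},\qquad\omega_l=\frac{g_l}{P_sf_{l-1}},\qquad A_l=Q_B[\alpha_l,\omega_l].$$
Lemma 1, with $s$ in place of $t$, gives $\|A_l\|_1\le1$.

We have $\alpha_1=\alpha$ and $\omega_k=\omega$. For $0<l<k$, we have $\omega_l=q_l\gamma$ and $\alpha_{l+1}=q_l^{-1}\gamma$, where $q_l=P_{s^{k-l}}g/P_{s^l}f$. Division by $q_l$ is an isometry from $L^2(\alpha_{l+1})$ onto $L^2(\omega_l)$. Composing $A_1,\dots,A_k$ through these isometries gives exactly $Q_B^{(k)}[\alpha,\omega]$.

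Horn's inequality (Horn, 1950) states that $\prod_{j\le J}\sigma_j(AA')\le\prod_{j\le J}\sigma_j(A)\sigma_j(A')$ for compact operators and all $J$. Such inequalities between partial products imply the corresponding inequality between sums of any positive power. With the AM–GM inequality, we obtain
$$\sum_j\sigma_j(Q_B^{(k)}[\alpha,\omega])^{1/k}\le\sum_j\prod_l\sigma_j(A_l)^{1/k}\le\frac1k\sum_l\|A_l\|_1\le1.\qquad∎$$

*Proof of Theorem 1.* Normalize $\sigma_1(M)=1$. Write $\ell=\ell_k$ and set
$$t=t_d,\qquad r=t_{d+2\ell},\qquad\rho=\frac{\ell}{d+\ell},\qquad\theta=\frac{1+\rho}{2(1-\rho)},\qquad B=\frac{\rho}{(1-\rho)^2}.$$
Then $r<t$, and $r=\rho^k$ by (2). Since $2\theta=(d+2\ell)/d$,
$$\frac{2\theta r}{1-r^2}=\frac{t}{1-t^2}=\frac\beta d.\tag{4}$$

*Step 1: writing $M$ as an operator.* Multiply all points by $\sqrt d$. By (4), $M$ is a diagonal scaling of the kernel $P_t$ on these points. It therefore has the same nonzero singular values as $P_t[\alpha,\omega]$ for suitable finitely supported $\alpha,\omega$. By Perron–Frobenius, the top left and right singular functions $u,v$ are positive. The measures $f=u\alpha$ and $g=v\omega$ satisfy $P_tg=u$ and $P_tf=v$ on the respective supports. So $\alpha,\omega$ have the form required by Lemma 2.

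*Step 2: the condition on $B$.* The function
$$C(a)=\frac{a^{-k}-a^k}{a^{-1}-a}=\sum_{j=0}^{k-1}a^{k-1-2j}$$
is nonincreasing on $(0,1)$, as one sees by pairing opposite exponents. Let $s=t^{1/k}$, so that $s>\rho$. By (4),
$$B=\frac{2\theta\rho}{1-\rho^2}=\frac\beta d\,C(\rho)\ge\frac\beta d\,C(s)=\frac{s}{1-s^2}.$$

*Step 3: comparing the kernels.* Let $\psi(a)=(a+1/a)/2$ and
$$T_{\theta,a}(x,z)=\Big(\frac{\theta}{\pi(1-a^2)}\Big)^{d/2}\exp\Big(\frac{2\theta a}{1-a^2}\Big[\langle x,z\rangle-\frac{\psi(a)}2(|x|^2+|z|^2)\Big]\Big).$$
These are rescaled Mehler kernels, and they compose under Lebesgue measure as $T_{\theta,a}T_{\theta,a'}=T_{\theta,aa'}$. Direct substitution gives
$$\sqrt{\gamma(x)\gamma(z)}\,P_t=T_{1/2,t},\qquad\sqrt{\gamma(x)\gamma(z)}\,Q_B=(1-\rho)^dT_{\theta,\rho}.$$
Hence $\sqrt{\gamma(x)\gamma(z)}\,Q_B^{(k)}=(1-\rho)^{dk}T_{\theta,r}$. By (4), the bilinear terms cancel in the ratio:
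$$\frac{P_t(x,z)}{Q_B^{(k)}(x,z)}=(1-\rho)^{-dk}\Big(\frac rt\Big)^{d/2}\exp\Big(\frac{\beta}{2d}\big(\psi(r)-\psi(t)\big)(|x|^2+|z|^2)\Big).$$
This is a function of $x$ times a function of $z$. Since $\psi(r)>\psi(t)$ and $|x|^2,|z|^2\le d$, Lemma 2 gives
$$\sum_j\sigma_j(M)^{1/k}\le(1-\rho)^{-d}\Big[(r/t)^{d/2}e^{\beta(\psi(r)-\psi(t))}\Big]^{1/k}.\tag{5}$$

*Step 4: the constant.* The number $t_D$ minimizes $a\mapsto\beta\psi(a)+\frac D2\log a$, so the minimum has derivative $\frac12\log t_D$ in $D$. Integrating from $d$ to $d+2\ell$ gives
$$\Lambda(\ell)=e^{\beta(\psi(r)-\psi(t))}(r/t)^{d/2}r^\ell.$$
Also $H(\ell)=\rho^{-\ell}(1-\rho)^{-d}$. As $r=\rho^k$, the right side of (5) equals $H(\ell)\Lambda(\ell)^{1/k}=\Gamma_k$.

For $k=1$, equation (4) reads $r/(1-r)^2=t/(1-t^2)$, which gives $\psi(r)-\psi(t)=1-t$. Thus $\Gamma_1=e^{\beta(1-t)}(1-t^2)^{-d/2}$, and $t=t_d$ minimizes this expression. ∎

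### A.2 Proofs of the upper bounds

**Lemma 3.** *Let $A$ be a row-stochastic matrix of the form in Theorem 1. Let $w$ be a positive probability vector, $\pi=A^\top w$, and $M=D_w^{1/2}AD_\pi^{-1/2}$. Then $\sigma_j(M)\le(\Gamma_k/j)^k$ for all $j,k$. Moreover, $\sum_j\max_iA_{ij}\le\Gamma_1$.*

*Proof.* Jensen's inequality gives $\sum_iw_i(Av)_i^2\le\sum_j\pi_jv_j^2$, so $\sigma_1(M)\le1$. Theorem 1 then gives $j\,\sigma_j^{1/k}\le\Gamma_k$.

For the second claim, let $i(j)$ maximize $A_{ij}$, and put $A'_{jl}=A_{i(j),l}$. This is a square stochastic matrix of the same form. Let $w'$ be its stationary distribution. The matrix $D_{w'}^{1/2}A'D_{w'}^{-1/2}$ has norm at most one and trace $\sum_j\max_iA_{ij}$. Its trace is at most its trace norm, which is at most $\Gamma_1$. ∎

**Lemma 4.** *Every subspace $V\subset\mathbb R^s$ of dimension at least $s/2$ contains a vector with $\min_jv_j=-1$ and $|v|^2\le2$.*

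*Proof.* The orthogonal projection $\Pi$ onto $V$ has a diagonal entry $\Pi_{jj}\ge1/2$. Take $v=-\Pi e_j/\Pi_{jj}$. Then $v_j=-1$ and $|v|^2=1/\Pi_{jj}\le2$, so all other coordinates lie in $[-1,1]$. ∎

*Proof of Theorem 2.* Fix $k$ with $m\ge64\Gamma_k\epsilon^{-1/k}$, and consider a step with $s>m$. By Lemma 3, condition (a) removes at most $s/8+8\Gamma_1\le s/4$ dimensions. Conditions (b) and (c) remove at most $1+s/8$ more. Hence $\dim V\ge s/2$, and Lemma 4 applies. The new weights are nonnegative, and at least one of them vanishes.

The step multiplies $R_i$ by $1+u_i$, where $u=Av$. By Cauchy–Schwarz and (a),
$$u_i^2\le|v|^2\sum_{j:\,v_j\ne0}A_{ij}^2\le\frac14.$$
By (a), (c) and Lemma 3,
$$\sum_iw_iu_i^2=|MD_\pi^{1/2}v|^2\le\Big(\frac{8\Gamma_k}{s}\Big)^{2k}\frac{16}{s}.$$
Let $\Phi=\sum_i\mu_i(R_i+1/R_i)$, which initially equals $2$. Its change in this step is
$$\sum_i\mu_i\Big(R_i-\frac1{R_i}\Big)u_i+\sum_i\frac{\mu_i}{R_i}\,\frac{u_i^2}{1+u_i}.$$
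The first sum vanishes by (b), and the second is at most $2\Phi\sum_iw_iu_i^2$. Each value of $s$ occurs at most once, so at termination
$$\log\frac\Phi2\le\sum_{s>m}\frac{32}s\Big(\frac{8\Gamma_k}s\Big)^{2k}\le16\Big(\frac{8\Gamma_k}m\Big)^{2k}\le\frac{\epsilon^2}4.$$
Therefore $\Phi-2\le\epsilon^2$. The bound on the gap follows from $\log R\le R-1$. ∎

*Proof of Theorem 3.* Write $\mathcal N=\mathcal N(\epsilon)$ and $m=\lceil64\mathcal N\rceil$. Use the normalized kernel, so that $Z_i=\frac1n\sum_jK_{ij}$, and put $w_i=1/(nZ_i)$. Since $K$ is symmetric and entrywise positive, and $K-1$ is positive semidefinite,
$$\sum_iw_i=\sum_{i,j}K_{ij}w_i^2\ge\sum_{i,j}K_{ij}w_iw_j\ge\Big(\sum_iw_i\Big)^2.$$
Thus $\sum_iw_i\le1$, and Cauchy–Schwarz gives
$$\mathrm{Err}^2\le\Psi:=\sum_iw_i(\hat Z_i-Z_i)^2.$$

We prune from $p_j=1/n$ while keeping $\sum_jp_j=1$. Suppose $s>m$ weights remain, and let $M=D_w^{1/2}KD_p^{1/2}$. The degrees with $\lambda_\ell>\epsilon$ contribute a matrix of rank at most $\mathcal N$. The other degrees form a positive semidefinite kernel with diagonal at most $\epsilon\mathcal N$. Their contribution to $M$ is a product of two factors of Frobenius norm at most $\sqrt{\epsilon\mathcal N}$, so it has trace norm at most $\epsilon\mathcal N$. Consequently
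$$\sigma_{\lfloor s/8\rfloor+1}(M)\le\frac{\epsilon\mathcal N}{s/8-\mathcal N}\le\frac{16\epsilon\mathcal N}s.$$

Impose the following linear conditions on $v$:

- $v_j=0$ whenever $p_j>8/s$;
- $\sum_jp_jv_j=0$;
- the first-order change of $\Psi$ under $p_j\mapsto p_j(1+v_j)$ is zero;
- $D_p^{1/2}v$ is orthogonal to the top $\lfloor s/8\rfloor$ right singular vectors of $M$.

They remove at most $s/4+2\le s/2$ dimensions. The vector from Lemma 4 deletes a prototype and increases $\Psi$ by
$$|MD_p^{1/2}v|^2\le16^3\epsilon^2\mathcal N^2/s^3.$$
Summing over $s>m$ gives $\Psi\le16^3\epsilon^2\mathcal N^2/(2m^2)\le\epsilon^2$. ∎

### A.3 Proof of the lower bound

*Proof of Theorem 4.* Take $c=10^{-8}/1200$, $\eta=10^8\epsilon\le1$ and $\mathcal N=\mathcal N(\eta)$. Then $N\le\mathcal N/1200$ and $\kappa\le\mathcal N$.

*Step 1: the datasets.* Draw independent uniform sites $y_1,\dots,y_N$, and let $G_{jl}=K(y_j,y_l)$. The truncated kernel $K_\eta=\sum_\ell\min\{\lambda_\ell,\eta\}Y_\ell$ has diagonal $\eta\mathcal N$. Its mean square at independent points is
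$$\sum_\ell h_\ell\min\{\lambda_\ell,\eta\}^2\le\eta^2\mathcal N.$$
Since $K-K_\eta$ is positive semidefinite, $G\succeq\eta\mathcal N(I+X)$ for a symmetric matrix $X$ with $\mathbb E\|X\|_F^2\le N^2/\mathcal N\le N/1200$. Each row sum of $G$ has expectation at most $\kappa+N\le2\mathcal N$.

By Markov's inequality, we can fix distinct sites with $\|X\|_F^2\le N/400$ and $\sum_{j,l}G_{jl}\le6N\mathcal N$. Then:

- at most $N/100$ eigenvalues of $G$ are below $\eta\mathcal N/2$;
- at most $N/100$ rows of $G$ have sum above $600\mathcal N$, and we call these rows heavy.

For $w\in\{1,2\}^N$, form the dataset with $w_j$ copies of $(y_j,y_j)$. Its vector of normalizers at the sites is proportional to $Gw$.

*Step 2: success gives accuracy at most sites.* If a predictor succeeds, then $|R_i-1|\le200\epsilon$ for all but a fraction $1/200$ of the anchors. For $\mathrm{Err}$, this is Markov's inequality. For $\mathrm{Gap}$, use
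$$1/R+\log R-1\ge\tfrac13\min\{(\log R)^2,1\},$$
which gives $|\log R_i|\le25\epsilon$ outside a fraction $3/625$. As $n\le2N$, the set $J$ of inaccurate sites has size at most $N/100$.

*Step 3: one subspace serves few datasets.* Fix a subspace $\mathcal F\subset\mathbb R^N$ of dimension at most $N/100$. We claim that at most $2^{N/2}$ datasets admit a successful predictor whose values at the sites lie in $\mathcal F$.

For such a dataset, Step 2 gives $Gw=f+g+e$. Here $f\in\mathcal F$, the vector $g$ is supported on the union $J'$ of $J$ and the heavy rows, and $|e_j|\le200\epsilon\cdot1200\mathcal N$.

Let $\mathcal U$ be the span of the eigenvectors of $G$ with eigenvalue below $\eta\mathcal N/2$. Let $G^+$ be the inverse of $G$ on $\mathcal U^\perp$, and zero on $\mathcal U$. The distance from $w$ to
$$\mathcal H=\mathcal U+G^+\mathcal F+G^+\mathbb R^{J'}$$
is at most $|G^+e|\le\sqrt N/100$, and $\dim\mathcal H\le N/25$.

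There are at most $2^{0.09N}$ choices of $J$. For each, the ball of radius $2\sqrt N$ in $\mathcal H$ is covered by at most $401^{N/25}\le2^{0.35N}$ balls of radius $\sqrt N/100$. Two such vectors $w$ whose projections lie in one small ball are within distance $\sqrt N/25$, so they differ in at most $N/625$ coordinates. Each small ball therefore accounts for at most $2^{0.02N}$ datasets. The product of these counts is at most $2^{N/2}$, as claimed.

*Step 4: conclusion.* For (a), let $\mathcal F$ be the line spanned by the predictor's values. For (b), let $\mathcal F$ range over the spans of at most $N/100$ columns of $G$. There are at most $2^{0.09N}$ such spans, and together they serve fewer than $2^N$ datasets. ∎

### A.4 Comparison of the bounds

*Proof of Corollary 1.* The lower bounds follow from Theorem 4(b), and they are trivial when $c\mathcal N(\epsilon)<100$. Part (a) then follows from Theorem 3.

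*Part (b).* Let $J_D(\beta)=\min_te^{\beta(1-t)}(1-t^2)^{-D/2}$, which is attained at $t_D$. Differentiating in $\beta$ and using (1),
$$(\log J_{d-1})'=1-t_{d-1}\le1-\lambda_1=(\log\kappa)'.$$
Both $J_{d-1}$ and $\kappa$ equal one at $\beta=0$, so $J_{d-1}\le\kappa$. Hence
$$\Gamma_1=J_d\le(1-t_{d-1}^2)^{-1/2}J_{d-1}\le\sqrt{1+\beta/(d-1)}\;\kappa\le\sqrt2\,\kappa.$$
Theorem 2 now gives $m^*(\epsilon)=O(\kappa/\epsilon)$.

Next, $1-t_D\ge D/(D+2\beta)$. Integrating $(\log\kappa)'$ from $\beta$ to $2\beta$ gives $\kappa(2\beta)\ge e^{\beta/5}\kappa(\beta)$. Thus
$$\sum_\ell h_\ell\lambda_\ell^2=\mathbb EK^2=\frac{\kappa(\beta)^2}{\kappa(2\beta)}\le\epsilon\kappa.$$
Since $\min\{1,x\}\ge x-x^2/4$, we get $\mathcal N(\epsilon)\ge3\kappa/(4\epsilon)$.

*Part (c).* Let $\ell\ge0$ and $j=\lfloor\ell\rfloor$. By (1), $\lambda_i\ge\Lambda(i)\ge\Lambda(\ell)$ for all $i\le j$. Hence
$$\mathcal N(\Lambda(\ell))\ge\sum_{i\le j}h_i\ge\binom{d+j-1}{j}.$$
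The entropy bound for binomial coefficients gives
$$H(\ell)\le H(j+1)\le(d+j+2)\binom{d+j+1}{j+1}\le(d+\ell+2)^2\,\mathcal N(\Lambda(\ell)).\tag{6}$$
From $t_D\le\beta/D$ we get $\ell_1\le\beta$, and also $\ell\le2\beta+\log(1/\epsilon)$ whenever $\Lambda(\ell)=\epsilon$.

If $\epsilon=\epsilon_k$, then $\Gamma_k\epsilon^{-1/k}=H(\ell_k)\le\Delta\mathcal N(\epsilon)$ by (6). If $\epsilon\ge\epsilon_1$, then
$$\Gamma_1/\epsilon=H(\ell_1)\,\epsilon_1/\epsilon\le\Delta\mathcal N(\epsilon),$$
because $\epsilon\mathcal N(\epsilon)$ is nondecreasing.

Finally, let $\epsilon=\Lambda(\ell)$ with $\ell_k<\ell<\ell_{k+1}$. Put $x(v)=\log(1+d/v)=(\log H)'(v)$. For $v\le\ell_{k+1}$, equation (2) and monotonicity give $\log(1/t_{d+2v})\le(k+1)x(v)$. Integrating from $\ell_k$ to $\ell$ yields
$$\Gamma_k\epsilon^{-1/k}\le H(\ell)\,\big(H(\ell)/H(\ell_k)\big)^{1/k}.$$
By (6), the first factor is at most $\Delta\mathcal N(\epsilon)$, and the second is at most $(\Delta\mathcal N(\epsilon))^{1/k}$.

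For the other bound on the second factor, note that $k\,x(\ell_k)=\log(1/t_{d+2\ell_k})$ increases with $k$. Also $|dv/dx|=d/(4\sinh^2(x/2))\le d/x^2$. Therefore
$$\log\frac{H(\ell_{k+1})}{H(\ell_k)}\le d\log\frac{x(\ell_k)}{x(\ell_{k+1})}\le d\log\frac{k+1}{k}\le\frac dk,$$
and the second factor is at most $e^{d/k^2}$. Theorem 2 completes the proof in each case. ∎

### A.5 Proofs for Section 5

*Proof of Corollary 2.* The difference $f-F$ is $\tau$ times the sum of the two gaps, so existence and the first bound follow from Theorem 2. For either side,
$$\nabla_{\mathbf w}\mathrm{Gap}=\frac1n\sum_i\Big(1-\frac1{R_i}\Big)\nabla_{\mathbf w}\log R_i.$$
The functions $\tau\log\hat Z(x_i)$ and $\tau\log Z(x_i)$ are $L_0$- and $2L_0$-Lipschitz in $\mathbf w$, so $\tau|\nabla_{\mathbf w}\log R_i|\le3L_0$.

Write $\varphi=1/R+\log R-1$. For $R\ge1$ we have $(1-1/R)^2\le2\varphi$. For $R<1$ we have $1/R-1=\varphi+|\log R|\le\varphi+\sqrt{2\varphi}$. The average of $|1-1/R_i|$ is thus at most $\sqrt2\,\epsilon+\epsilon^2\le3\epsilon$. Each side contributes at most $9L_0\epsilon$. ∎

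*Proof of Proposition 1.* Fix a unit vector $e$. Take $z_1=e$ and $z_j=-e$ for $j\ge2$, and space the anchors equally around the circle. With $u=\langle x,e\rangle$,
$$Z(x)=n^{u-1}+(1-1/n)\,n^{-u},$$
which two weighted prototypes represent exactly. Now consider $m\le n^{1-\eta}$ prototypes with equal weights.

Suppose some prototype $W$ has $\langle W,e\rangle\ge-\eta/2$. For $|x-W|\le\eta/8$, we then have $\hat Z(x)\ge n^{7\eta/8}$ and $Z(x)\le2n^{5\eta/8}$.

Otherwise, for $|x-e|\le\eta/8$, we have $\hat Z(x)\le n^{-3\eta/8}$ and $Z(x)\ge n^{-\eta/8}$.

In both cases, $|\log R_i|\ge\frac\eta4\log n-\log2$ on a fraction at least $\eta/(8\pi)-1/n$ of the anchors. Every term of the gap is nonnegative and at least $|\log R_i|-1$. Hence $\mathrm{Gap}=\Omega(\eta^2\log n)$ for sufficiently large $n$. ∎
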